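# DAMPING EVERY SECOND STEP: LOCAL R-ORDER ABOVE ONE FOR THE CONVEX BROYDEN CLASS IN UNCONSTRAINED AND INTERIOR POINT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract** The local theory of primal-dual interior point quasi-Newton methods treats the damping of the step as a disturbance that should vanish quickly. We show that damping can instead improve the rate. We use an unmodified update from the convex Broyden class, such as BFGS, and no line search. The Hessian (of the Lagrangian) is assumed Lipschitz continuous, and positive definite at the solution, and the initial point and matrix are assumed accurate. For unconstrained problems in $n$ variables, the step sizes $1-\eta_0,1,1-\eta_2,1,\dots$ with $\eta_k\in(0,1/2]$ and $\eta_k^{1/k}\to1$ give R-order at least $(3/2)^{1/(n+5)}$. For interior point methods with a suitably small barrier parameter, at a nondegenerate solution with $d$ degrees of freedom, an alternating and randomized fraction-to-the-boundary parameter gives R-order at least $(3/2)^{1/(d+40)}$ with probability one. If the primal and dual step sizes are chosen separately, some bound must be active. Both methods are Q-superlinear when $\eta_k\to0$. In contrast, for $d=2$ the customary rapidly vanishing damping gives R-order exactly one on an open set of initial data.

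## 1. Introduction

We study the order of convergence of primal-dual interior point quasi-Newton methods for the problem

$$\text{minimize}\quad f(x)\quad\text{subject to}\quad g(x)=0,\ x\ge0,\ x\in R^n,\tag{1.1}$$

where $g:R^n\to R^m$. Quadratic convergence of the Newton version was established by El-Bakry, Tapia, Tsuchiya and Zhang [5] and by Yamashita and Yabe [18]. Q-superlinear convergence of quasi-Newton versions was analyzed in [18], by Martinez, Parada and Tapia [12], and by Yabe and Yamashita [17], whose framework we adopt.

Put $w=(x,y,z)$ and $L(w)=f(x)-y^Tg(x)-z^Tx$. Let $A(x)$ be the Jacobian matrix of $g$, let $X=\mathrm{diag}(x)$ and $Z=\mathrm{diag}(z)$, and let $\mathbf 1$ be the vector of ones. The Karush-Kuhn-Tucker (K-K-T) conditions are $x,z\ge0$ and

$$r_0(w)\equiv(\nabla_xL(w),\ g(x),\ XZ\mathbf 1)=0 .$$

The convex Broyden class consists of the updates

$$\mathcal B(G,s,q,\phi)=G-\frac{Gss^TG}{s^TGs}+\frac{qq^T}{q^Ts}+\phi\,(s^TGs)hh^T,\qquad h=\frac q{q^Ts}-\frac{Gs}{s^TGs},\tag{1.2}$$

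with $0\le\phi\le1$. Its end points are the BFGS and DFP updates. The algorithm of [17] with these updates reads as follows.

**Algorithm I.** Given $w_0$ with $x_0,z_0>0$ and a symmetric matrix $G_0$, repeat for $k=0,1,2,\dots$

*Step 1.* Select a barrier parameter $\mu_k\ge0$.

*Step 2.* Compute $\Delta w_k$ from

$$\begin{pmatrix}G_k&-A(x_k)^T&-I\\A(x_k)&O&O\\Z_k&O&X_k\end{pmatrix}\Delta w_k=-r_0(w_k)+\begin{pmatrix}0\\0\\\mu_k\mathbf 1\end{pmatrix}.\tag{1.3}$$

*Step 3.* Select a fraction-to-the-boundary parameter $\gamma_k\in(0,1)$, and obtain step sizes from rule A, B or C of Section 3. Set
$$w_{k+1}=w_k+(\alpha_{xk}\Delta x_k,\ \alpha_{yk}\Delta y_k,\ \alpha_{zk}\Delta z_k).$$

*Step 4.* Put $s_k=x_{k+1}-x_k$ and $q_k=\nabla_xL(w_{k+1})-\nabla_xL(x_k,y_{k+1},z_{k+1})$. Set $G_{k+1}=\mathcal B(G_k,s_k,q_k,\phi_k)$ with $\phi_k\in[0,1]$, or $G_{k+1}=G_k$ if $s_k=0$. □

By Theorem 5 of [17], this method converges locally and Q-superlinearly to a nondegenerate K-K-T point at which $\nabla_x^2L$ is positive definite, provided that

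$$\mu_k=O(\|r_0(w_k)\|^{1+\tau_1}),\qquad1-\gamma_k=O(\|r_0(w_k)\|^{\tau_2})\tag{1.4}$$

for some $\tau_1,\tau_2>0$. The second condition makes the damping vanish so fast that it does no harm. Our question is whether a damping that violates it can do some good: **can one raise the order of convergence by taking shorter steps?**

We recall what is known about the order. With unit steps the convex class is Q-superlinear [1], [9], and bounds of the form $(C/k)^{k/2}$ are available [10], [14]. These do not give an R-order above one. R-order at least $2^{1/n}$ was proved by Burmeister [2] for exact line searches and by Stoer [16] for sufficiently accurate ones. Schuller [15] obtained a larger order under an independence assumption on the directions. Other routes change the update or its input. Gay [8] proved R-order at least $2^{1/(2n)}$ for Broyden's nonsymmetric rank-one method, and the preprint [20] obtains doubly exponential convergence for a BFGS method with specially chosen curvature pairs. Even exact line searches do not guarantee a Q-order above one [11], [19], so we consider the R-order.

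We show that it is enough to shorten every second step by a prescribed amount. For example, BFGS with the step sizes $\frac12,1,\frac12,1,\dots$ has local R-order above one at a minimizer with a Lipschitz, positive definite Hessian. The same holds if the even steps are shortened only by the fraction $(k+2)^{-2}$, and then Q-superlinear convergence is kept as well. To our knowledge, no R-order above one was previously known for this class with the ordinary secant pairs and predetermined step sizes. In Algorithm I, under the hypotheses of Theorem 3, the damping can be produced by $\gamma_k$ alone.

The underlying idea is that the step following a damped step is almost parallel to it, so that the pair acts like a crude line search. Its accuracy depends on the unknown error in $G_k$, and it is not controlled as [16] requires. We therefore follow the singular values of that error on all scales at once. This needs no independence assumption on the steps.

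Section 2 develops a general counting theorem and applies it to unconstrained problems. Section 3 treats Algorithm I. Section 4 shows that no R-order above one can be guaranteed under (1.4).

Throughout, $\|\cdot\|$ is the $l_2$ norm, $\|\cdot\|_F$ is the Frobenius norm, and $a_+=\max\{a,0\}$ for a real number $a$. The letter $C$ denotes positive constants that may vary, and $a\asymp b$ means $b/C\le a\le Cb$.

## 2. General theory on damped quasi-Newton methods

Let $E$ be a symmetric $d\times d$ matrix with $\|E\|\le1/8$, let $u$ be a unit vector, and let $\phi\in[0,1]$. Define

$$P=I-uu^T,\qquad a=u^TEu,\qquad b=PEu,\qquad c=\frac{1-\phi}{1+a}\in[0,8/7],$$

$$\tilde E=E-cEuu^TE,\qquad U(E,u,\phi)=P\tilde EP=PEP-cbb^T.\tag{2.1}$$

The map $U$ describes the effect of (1.2) on the error matrix. Indeed, let $H$ be positive definite and let the $n\times d$ matrix $Q$ satisfy $Q^THQ=I$. For $\sigma\ne0$, substitution gives

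$$Q^T\mathcal B(G,Q\sigma,HQ\sigma,\phi)Q-I=U(Q^TGQ-I,\ \sigma/\|\sigma\|,\ \phi).\tag{2.2}$$

The update is smooth where its denominators are nonzero, and it is invariant under a common scaling of $s$ and $q$. Hence, for $G$ near $H$ and small $\epsilon$, perturbing $Q\sigma$ and $HQ\sigma$ by $O(\epsilon\|\sigma\|)$ changes the left-hand side of (2.2) by $O(\epsilon)$.

For a scale $t>0$ we use the potential

$$\Phi_t(E)=\tfrac12\log\det(I+E^2/t^2)=\log|\det(I+\mathrm iE/t)| .$$

Such functions are familiar as smooth substitutes for the rank [6]. Determinantal potentials in quasi-Newton theory [3], [14] are usually applied to $G_k$, whereas $\Phi_t$ is applied to its error. For $t\le1/2$ and symmetric $E'$ we have

$$0\le\Phi_t(E)\le d\log(1/t),\qquad|\Phi_t(E)-\Phi_t(E')|\le d\,\|E-E'\|/t,\tag{2.3}$$

the latter by Weyl's inequality. The first inequality in the next lemma is of a classical type [1], [9].

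**Lemma 1** *Put $E_+=U(E,u,\phi)$ and $D(t)=\Phi_t(E)-\Phi_t(E_+)+2\|Eu\|$.*

*(a) We have $\|E_+\|_F^2\le\|E\|_F^2-\|Eu\|^2$ and $D(t)\ge0$.*

*(b) If $u=Ep+h$, then $e^{-D(t)}\le\|h\|^2+3t\|p\|$.*

*(c) If $b\ne0$ and $\rho=\|E_+b\|/\|b\|$, then $e^{D(t)}\ge\|b\|^2/(2t^2+2\rho^2)$.*

*(d) If $v$ is a unit vector and $\theta=\|Pv\|\le1/\sqrt2$, then $Eu=E_+p+h$ for some $p,h$ with $\|p\|\le2\theta$ and $\|h\|\le\theta\|Eu\|+3\|Ev\|$.*

*Proof.* (a) Since $c\|E\|\le1/7$, we have $\|E_+\|_F^2\le\|PEP\|_F^2+\|b\|^2$. Also $\|E\|_F^2=\|PEP\|_F^2+2\|b\|^2+a^2$ and $\|Eu\|^2=a^2+\|b\|^2$. This gives the first inequality.

Because $\|(I+\mathrm iE/t)^{-1}E\|\le t$, the determinant formula for a rank-one change yields
$$\Phi_t(\tilde E)\le\Phi_t(E)+\log(1+c\|Eu\|).$$
Put $W=(I+\mathrm i\tilde E/t)^{-1}$. Cramer's rule, in an orthonormal basis beginning with $u$, gives
$$u^TWu=\det(I+\mathrm iE_+/t)/\det(I+\mathrm i\tilde E/t).$$
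Therefore

$$e^{-D(t)}\le|u^TWu|\le1.\tag{2.4}$$

(b) We may assume $\|h\|\le1$. Since $\tilde E=E(I-cuu^TE)$, we can write $Ep=\tilde E\tilde p$ with $\|\tilde p\|\le\frac76\|p\|$. Then

$$u^TWu=u^TW\tilde E\tilde p+\tilde p^T\tilde EWh+h^TWh .$$

The claim follows from (2.4) and $\|W\tilde E\|=\|\tilde EW\|\le t$.

(c) Put $\tilde b=P\tilde Eu=(1-ca)b$. The Schur complement formula gives

$$1/(u^TWu)=1+\mathrm i\,u^T\tilde Eu/t+t^{-2}\,\tilde b^T(I+\mathrm iE_+/t)^{-1}\tilde b .$$

The real part is $1+\tilde b^T(t^2I+E_+^2)^{-1}\tilde b$. By Jensen's inequality it is at least $\|\tilde b\|^2/(t^2+\rho^2)$. Finally, $(1-ca)^2\ge(6/7)^2>1/2$.

(d) Put $\kappa=(u^Tv)(1-ca)$, so that $1/|\kappa|\le7\sqrt2/6$. We have $E_+Pv=P\tilde Ev-\kappa b$. Since $Eu=au+b$, we may take

$$p=-Pv/\kappa,\qquad h=au+P\tilde Ev/\kappa .$$

Now $\|u-(u^Tv)v\|=\theta$ implies $|a|\le\theta\|Eu\|+\|Ev\|$. Moreover $\|\tilde Ev\|\le\frac87\|Ev\|$. These give the stated bounds. □

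### 2.1. A counting theorem

Consider sequences $\xi_k\in R^d$, $E_k$, $\phi_k$ and $\eta_k$ under the following assumptions.

(XA1) $E_k$ is symmetric, $\|E_k\|\le1/8$, and $\phi_k\in[0,1]$.

(XA2) $\|\xi_k\|^{1/k}\to0$.

(XA3) $\eta_k=0$ for odd $k$. For even $k$, $\eta_k\in(0,1/2]$, and $\eta_k^{1/k}\to1$ along the even indices.

Put $\sigma_k=\xi_{k+1}-\xi_k$ and $u_k=\sigma_k/\|\sigma_k\|$. We measure the deviation of step $k$ from a damped quasi-Newton step for $\frac12\|\xi\|^2$ by

$$\zeta_k=\frac{\|(I+E_k)\sigma_k+(1-\eta_k)\xi_k\|}{\|\xi_k\|}+\|E_{k+1}-U(E_k,u_k,\phi_k)\|,\tag{2.5}$$

with $\zeta_k=\infty$ if $\xi_k=0$ or $\sigma_k=0$. Fix $\nu\in(0,1]$ and $C_0>0$. An even index $k\le K-2$ is called *$K$-regular* if

$$\zeta_j\le C_0\|\xi_k\|^\nu\quad(k\le j\le K)\qquad\text{and}\qquad\|\xi_{k+2}\|\ge\|\xi_k\|^{1+\nu/2}.\tag{2.6}$$

Thus the quadratic model is accurate from step $k$ on, and the next two steps are not exceptionally successful.

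**Theorem 1** *Assume (XA1)–(XA3). For each $K$, let $\mathcal R_K$ be a set of $K$-regular indices, and let $\bar\Lambda_K\ge K$ satisfy $\log(1/\|\xi_k\|)\le\bar\Lambda_K$ on $\mathcal R_K$. Then, as $K\to\infty$,*

$$2\log\tfrac32\cdot|\mathcal R_K|\le d_\nu\log\bar\Lambda_K+o(K),\qquad d_\nu=d+\frac3{2\nu}+\frac34 .$$

*Proof.* Fix $\epsilon\in(0,1/12]$ and remove from $\mathcal R_K$ the indices below $\epsilon K$. We may suppose that some index remains. Constants $C$ do not depend on $\epsilon$. All $o(\cdot)$ terms refer to $K\to\infty$ with $\epsilon$ fixed, and they are uniform in the index and the scale. By (XA2) and (XA3), uniformly on $\mathcal R_K$,

$$K^{-1}\log(1/\|\xi_k\|)\to\infty,\qquad\log(1/\eta_k)=o(K).\tag{2.7}$$

*(i) The total decrease of the potential.* Let $\min\mathcal R_K\le j\le K$. Then $\zeta_j=o(1/K)$, and (2.5) gives

$$\xi_{j+1}=\eta_j\xi_j-E_j\sigma_j+O(\zeta_j\|\xi_j\|),\qquad\|\sigma_j\|\asymp\|\xi_j\|,\qquad\|\xi_{j+1}\|\le\tfrac34\|\xi_j\|.\tag{2.8}$$

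By Lemma 1(a), the sum of $\|E_ju_j\|^2$ over these $j$ is bounded. Hence $\sum\|E_ju_j\|\le C\sqrt K$.

Let $D_j(t)\ge0$ be the quantity of Lemma 1 for $(E_j,u_j,\phi_j)$. Telescoping and (2.3) yield

$$\sum_{j=k}^KD_j(t)\le d\log(1/t)+C\sqrt K+CK\|\xi_k\|^\nu/t\qquad(k\in\mathcal R_K,\ t\le1/2).\tag{2.9}$$

*(ii) Three consecutive steps.* For $k\in\mathcal R_K$ write

$$\eta=\eta_k,\qquad\zeta=\|\xi_k\|^\nu,\qquad\omega=\|\sigma_{k+1}\|/\|\sigma_k\|\le C,\qquad R=\|E_{k+1}u_{k+1}\| .$$

By (2.6) and (2.8), $\|\xi_{k+2}\|/\|\xi_{k+1}\|\ge\zeta^{1/2}$. Since $\eta_{k+1}=0$, it follows from (2.8) that

$$R\asymp\frac{\|\xi_{k+2}\|}{\|\xi_{k+1}\|},\qquad\omega R\asymp\frac{\|\xi_{k+2}\|}{\|\xi_k\|}\ge\zeta^{1/2}.\tag{2.10}$$

In particular, $\zeta\le CR^2$ and $\zeta=o(\omega R)$.

Step $k$ satisfies $(1-\eta)\xi_{k+1}=-(\eta I+E_k)\sigma_k+O(\zeta\|\xi_k\|)$. Using (2.5) at $k+1$ and $k+2$, we obtain

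$$(1-\eta)\,\omega\,(I+E_{k+1})u_{k+1}=(\eta I+E_k)u_k+O(\zeta),\tag{2.11}$$

$$(I+E_{k+2})u_{k+2}=\lambda E_{k+1}u_{k+1}+O(\zeta/R),\tag{2.12}$$

where $\lambda=(1-\eta_{k+2})\|\sigma_{k+1}\|/\|\sigma_{k+2}\|$. Taking norms in (2.12) shows that $\lambda R\le9/8+O(\zeta/R)$.

Let $v$ be a unit vector whose angle with $u_{k+1}$ has sine $\theta\le1/\sqrt2$. Take $p$ and $h$ from Lemma 1(d) at step $k+1$. Then (2.12) becomes

$$u_{k+2}=E_{k+2}(\lambda p-u_{k+2})+\lambda h+O(\zeta/R).$$

Lemma 1(b) at step $k+2$ now gives, for every $t>0$,

$$e^{-D_{k+2}(t)}\le\Big(\tfrac98\theta+C\,\frac{\|E_{k+1}v\|+\zeta}R\Big)^2+Ct\Big(1+\frac\theta R\Big).\tag{2.13}$$

*(iii) Bad indices.* Call $k\in\mathcal R_K$ *bad* if $\|(\eta I+E_k)u_k\|\le\eta/2$ or $R\ge e^{-\epsilon K}$, and *good* otherwise. In this part we take $t=e^{-3\epsilon K}$.

In the first case $u_k=E_k(-u_k/\eta)+h$ with $\|h\|\le1/2$. Lemma 1(b) and (2.7) give $e^{-D_k(t)}\le1/4+o(1)$.

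In the second case, let $h$ be the orthogonal projection of $u_{k+1}$ onto the eigenspaces of $E_{k+1}$ with eigenvalues of modulus below $e^{-2\epsilon K}$. Then $u_{k+1}=E_{k+1}p+h$ with $\|p\|\le e^{2\epsilon K}$. If $\|h\|^2\le1/2$, Lemma 1(b) gives $e^{-D_{k+1}(t)}\le1/2+o(1)$. Otherwise (2.13) applies with $v=h/\|h\|$ and gives $e^{-D_{k+2}(t)}\le81/128+o(1)$.

So for large $K$ and each bad $k$, one of $D_k(t)$, $D_{k+1}(t)$, $D_{k+2}(t)$ is at least $\log\frac32$. By (2.7) and (2.9), there are at most $C\epsilon K+o(K)$ bad indices.

*(iv) Good indices.* Let $k$ be good. Then (2.11) gives $\omega\ge\eta/3$, so that $\log(1/\omega)\le o(K)$.

Let $P$, $b$ and $E_+$ refer to step $k$, and put $\theta=\|Pu_{k+1}\|$. Since $E_+u_k=0$ and $E_{k+1}=E_++O(\zeta)$, we have $R\le\theta/8+O(\zeta)$. Hence $R\le\theta$. Define

$$B=\log(1/\theta)\ge0,\qquad Y=\log(\theta/R)\ge0,\qquad\text{so that}\quad B+Y=\log(1/R)>\epsilon K .$$

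Write $t=e^{-\ell}$. If $\theta\le1/\sqrt2$, take $v=u_k$ in (2.13). Since $\|E_{k+1}u_k\|=O(\zeta)$ and $\zeta/R\le C\theta$, we get $e^{-D_{k+2}(t)}\le C(e^{-2B}+e^{Y-\ell})$. Together with $D_{k+2}\ge0$, this gives

$$D_{k+2}(e^{-\ell})\ge\min\{2B,(\ell-Y)_+\}-C.\tag{2.14}$$

If $\theta>1/\sqrt2$, then $2B<\log2$ and (2.14) is trivial.

Next, multiplying (2.11) by $P$ gives

$$b=(1-\eta)\,\omega\,(I+E_+)Pu_{k+1}+O(\zeta).$$

Thus $\|b\|\ge\omega\theta/C$ and $\|E_+b\|\le C\omega R$. Lemma 1(c) applies with $\rho\le Ce^{-Y}$. Together with $D_k\ge0$, it yields

$$D_k(e^{-\ell})\ge2(\min\{\ell,Y\}-B)_+-o(K).\tag{2.15}$$

Define

$$F_k(\ell)=\tfrac34\min\{2B,(\ell-Y)_+\}+\tfrac12(\min\{\ell,Y\}-B)_+ .$$

By (2.14), (2.15) and (2.10),

$$F_k(\ell)\le\tfrac34D_{k+2}(e^{-\ell})+\tfrac14D_k(e^{-\ell})+o(K),\tag{2.16}$$

$$F_k(\ell)\le\tfrac32(B+Y)\le\tfrac32\log(\|\xi_k\|/\|\xi_{k+2}\|)+C.\tag{2.17}$$

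*(v) Integration over the scales.* Fix $\ell\ge1$. Sum (2.16) over the good $k$ with $\|\xi_k\|^\nu\le e^{-\ell}$. Each $D_j$ receives total weight at most one, so by (2.9) the sum is at most $d\ell+o(K^2)$.

For the other good $k$, (2.6) gives $\log(1/\|\xi_{k+2}\|)\le(1/\nu+1/2)\ell$. The norms $\|\xi_j\|$ decrease and are below one, so (2.17) telescopes. Altogether,

$$\sum_{k\text{ good}}F_k(\ell)\le d_\nu\ell+o(K^2).$$

By (2.6) and (2.17), this sum is also at most $C\bar\Lambda_K$. Put $\ell_0=\epsilon^2K$. Using the first bound for $\ell\le\bar\Lambda_K$ and the second for $\ell>\bar\Lambda_K$, we find

$$\sum_{k\text{ good}}I_k\le d_\nu\log\bar\Lambda_K+o(K),\qquad I_k=\int_{\ell_0}^\infty F_k(\ell)\frac{d\ell}{\ell^2}.\tag{2.18}$$

To bound $I_k$ from below, note that

$$\int_{\ell_1}^\infty\min\{\ell-\ell_1,\ \ell_2-\ell_1\}\,\frac{d\ell}{\ell^2}=\log\frac{\ell_2}{\ell_1}\qquad(0<\ell_1\le\ell_2).$$

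If $B,Y\ge\ell_0$, the arithmetic-geometric mean inequality gives

$$I_k\ge\tfrac34\log\frac{Y+2B}Y+\tfrac12\log\frac YB=\tfrac14\log\frac{(Y+2B)^3}{YB^2}\ge\tfrac34\log3 .$$

If $Y<\ell_0$, then $B\ge\epsilon K/2$ and $I_k\ge\frac34\log(1+1/\epsilon)$. If $B<\ell_0$, then $Y\ge\epsilon K/2$ and $I_k\ge\frac12\log\frac1{2\epsilon}$. In every case $I_k\ge2\log\frac32$.

The removed indices and the bad indices number at most $C\epsilon K+o(K)$. Since $\epsilon$ is arbitrary, (2.18) proves the theorem. □

### 2.2. R-order for unconstrained optimization

Consider the iteration

$$x_{k+1}=x_k-(1-\eta_k)G_k^{-1}\nabla f(x_k),\qquad G_{k+1}=\mathcal B\big(G_k,\ s_k,\ \nabla f(x_{k+1})-\nabla f(x_k),\ \phi_k\big).\tag{2.19}$$

**Theorem 2** *Suppose that $\nabla f(x^*)=0$, that $\nabla^2f$ is Lipschitz continuous near $x^*$, and that $H=\nabla^2f(x^*)$ is positive definite. Let $\phi_k\in[0,1]$, and let $\{\eta_k\}$ satisfy (XA3). If $x_0$ and the symmetric matrix $G_0$ are sufficiently close to $x^*$ and $H$, then (2.19) either terminates at $x^*$ or satisfies*

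$$\|x_k-x^*\|\le\exp\big(-(3/2)^{k/(n+5)}\big)\qquad\text{for all large }k.$$

*If $\eta_k\to0$, the convergence is also Q-superlinear.*

*Proof.* Assume that the iteration does not terminate. Take $d=n$ and $Q=H^{-1/2}$, and put $\xi_k=H^{1/2}(x_k-x^*)$ and $E_k=QG_kQ-I$. As long as $\xi_k$ and $E_k$ are small, Taylor's theorem and (2.2) give $\zeta_k\le C_0\|\xi_k\|$. Hence (2.8) holds, and Lemma 1(a) gives

$$\|E_{k+1}\|_F^2\le\|E_k\|_F^2-\|E_ku_k\|^2+C\|\xi_k\| .$$

As in [1] and [4], induction shows that $\xi_k$ decreases geometrically and that $E_k$ stays small. Summation then gives $E_ku_k\to0$, so

$$\|\xi_{k+1}\|\le(\eta_k+o(1))\|\xi_k\| .$$

This proves the last assertion. It also proves (XA2), because $\eta_k=0$ for odd $k$.

Put $\Lambda_k=\log(1/\|\xi_k\|)$ and $\nu=1$. An even $k\le K-2$ is $K$-regular unless $\Lambda_{k+2}>\frac32\Lambda_k$. The latter happens at most $\log\Lambda_K/\log\frac32+O(1)$ times. Theorem 1 with $\bar\Lambda_K=\Lambda_K$ therefore gives

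$$K\log\tfrac32\le\big(n+\tfrac94+2\big)\log\Lambda_K+o(K).$$

The result follows because $17/4<5$. □

## 3. Order of convergence of primal-dual interior point methods

We return to Algorithm I. The largest steps that preserve nonnegativity are

$$\bar\alpha_{xk}=\min\{-(x_k)_i/(\Delta x_k)_i:(\Delta x_k)_i<0\},\qquad\bar\alpha_{zk}=\min\{-(z_k)_i/(\Delta z_k)_i:(\Delta z_k)_i<0\},$$

where $\min\emptyset=\infty$. The following rules are those of [17] and [18]. In each of them $\alpha_{yk}\in\{1,\alpha_{xk},\alpha_{zk}\}$.

**Step size rule A.** $\alpha_{xk}=\alpha_{zk}=\min\{1,\gamma_k\bar\alpha_{xk},\gamma_k\bar\alpha_{zk}\}$.

**Step size rule B.** $\alpha_{xk}=\min\{1,\gamma_k\bar\alpha_{xk}\}$ and $\alpha_{zk}=\min\{1,\gamma_k\bar\alpha_{zk}\}$.

**Step size rule C.** Here $\mu_k>0$, $\alpha_{xk}$ is as in rule B, and $\alpha_{zk}\le1$ is maximal subject to

$$\min\Big\{\frac{\mu_k}{M_{Lk}(x_{k+1})_i},(z_k)_i\Big\}\le(z_{k+1})_i\le\max\Big\{\frac{M_{Uk}\mu_k}{(x_{k+1})_i},(z_k)_i\Big\}\qquad(1\le i\le n),$$

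where

$$M_{Lk}>\max\Big\{1,\frac{2\mu_k}{(1-\gamma_k)\min_i(x_k)_i(z_k)_i}\Big\},\qquad M_{Uk}>3\max\Big\{1,\frac{\max_i(x_k)_i(z_k)_i}{\mu_k}\Big\}.$$

At a K-K-T point $w^*$ we impose the same hypotheses on the problem as in Theorem 5 of [17].

(A1) $f$ and $g$ have Lipschitz continuous second derivatives near $x^*$.

(A2) The gradients of the equality constraints and of the active bounds are linearly independent at $x^*$.

(A3) $x^*+z^*>0$.

(A4) $H=\nabla_x^2L(w^*)$ is positive definite.

These imply that $\nabla r_0(w^*)$ is nonsingular [7]. Let

$$T=\{v:\ A(x^*)v=0,\ \ v_i=0\text{ whenever }x_i^*=0\}.$$

We call $d=\dim T$ the number of degrees of freedom. Let the columns of $Q$ form a basis of $T$ with $Q^THQ=I$. We write

$$\delta_k=\|w_k-w^*\|,\qquad\beta_k=1-\gamma_k,\qquad\xi_k=Q^TH(x_k-x^*),\qquad N_k=\|x_k-x^*-Q\xi_k\|,$$

$$E_k=Q^TG_kQ-I,\qquad\bar E_k=H^{-1/2}G_kH^{-1/2}-I,$$

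and define $\sigma_k$ and $u_k$ as in Section 2.1. Thus $\xi_k$ is the tangential error and $N_k$ is the size of the normal error. Near $w^*$ we have $\|r_0(w_k)\|\asymp\delta_k$.

The next lemma collects the estimates for one iteration. It is proved in the Appendix.

**Lemma 2** *Assume (A1)–(A4), and fix $M>0$ and $\tau\in(0,1]$. Let $(w_k,G_k)$ be sufficiently close to $(w^*,H)$, with $x_k,z_k>0$, and let*

$$\mu_k\le M\|r_0(w_k)\|^{1+\tau},\qquad\beta_k\le1/2.\tag{3.1}$$

*Then iteration $k$ is well defined under each rule, and its step sizes lie in $[1-\beta_k-C\delta_k,\,1]$. With $\chi_k=N_k+\delta_k^{1+\tau}$, we have*

$$\delta_{k+1}\le\beta_k\delta_k+C\|(G_k-H)s_k\|+C\delta_k^{1+\tau},\qquad\|s_k\|\le C\delta_k,\tag{3.2}$$

$$\|\bar E_{k+1}\|_F^2\le\|\bar E_k\|_F^2-\|(G_k-H)s_k\|^2/(C\delta_k^2)+C\delta_k,\tag{3.3}$$

$$N_{k+1}\le\beta_kN_k+C\delta_k^{1+\tau},\tag{3.4}$$

$$(I+E_k)\sigma_k=-\alpha_{xk}\xi_k+O(\chi_k),\qquad s_k=Q\sigma_k+O(\chi_k).\tag{3.5}$$

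*If $\chi_k/\|\xi_k\|$ is sufficiently small, then $\sigma_k\ne0$ and*

$$E_{k+1}=U(E_k,u_k,\phi_k)+O(\delta_k+\chi_k/\|\xi_k\|).\tag{3.6}$$

**Lemma 3** *Assume (A1)–(A4), let the parameters satisfy (3.1), and fix $\vartheta\in(0,1/4]$. If $(w_0,G_0)$ is sufficiently close to $(w^*,H)$, then Lemma 2 applies at every iteration, $\|E_k\|\le1/8$, and*

$$\delta_{k+1}\le(\beta_k+\vartheta)\delta_k,\qquad\delta_{k+1}\le(\beta_k+o(1))\delta_k .$$

*Proof.* While $G_k-H$ and $\delta_k$ are small, (3.2) gives the first inequality. Then (3.3) gives $\|\bar E_{k+1}\|_F^2\le\|\bar E_0\|_F^2+C\delta_0$, which closes the induction. Summing (3.3) shows that $(G_k-H)s_k=o(\delta_k)$. The second inequality follows from (3.2). □

We now specify the parameters. For a constant $M$, the barrier parameter is required to satisfy

$$\mu_k\le M\|r_0(w_k)\|\cdot\begin{cases}x_k^Tz_k/n&\text{(rule A)},\\ \min_i(x_k)_i(z_k)_i&\text{(rules B and C)}.\end{cases}\tag{3.7}$$

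This implies $\mu_k\le M\|r_0(w_k)\|^2$. Given a deterministic sequence $\{\eta_k\}$ satisfying (XA3), we put

$$1-\gamma_k=\psi_k\bar\beta_k,\qquad\bar\beta_k=\begin{cases}\eta_k&(k\text{ even}),\\ \|r_0(w_k)\|^{1/3}&(k\text{ odd}).\end{cases}\tag{3.8}$$

The number $\psi_k$ is drawn in Step 3, uniformly from $[1/2,1]$ and independently of the past. All other choices may depend measurably on the numbers already drawn.

These parameters depart from (1.4) only in the value of $\gamma_k$ at even $k$. The random factor guards against an accidental cancellation of the tangential error. After such a cancellation the next step could be far from $T$, and the update could spoil $E_k$.

**Theorem 3** *Assume (A1)–(A4). For rules B and C, assume also that $x_i^*=0$ for some $i$. Let Algorithm I be run with (3.7) and (3.8) from any pair $(w_0,G_0)$ sufficiently close to $(w^*,H)$. Then $w_k\to w^*$ for every outcome of the draws, and the convergence is Q-superlinear if $\eta_k\to0$. Moreover, with probability one,*

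$$\|w_k-w^*\|\le\exp\big(-(3/2)^{k/(d+40)}\big)\qquad\text{for all large }k.$$

*Proof.* Apply Lemma 3 with $\tau=1$ and $\vartheta=1/4$. The condition $\beta_k\le1/2$ persists because $\delta_k$ decreases. This proves the assertions that hold for every outcome. Since $\beta_k\to0$ along the odd indices, it also shows that $\Lambda_k=\log(1/\delta_k)$ satisfies $\Lambda_k/k\to\infty$.

*(i) The primal step size.* The last block of (1.3) reads, without the subscript $k$,

$$\frac{\Delta x_i}{x_i}+\frac{\Delta z_i}{z_i}=\frac\mu{x_iz_i}-1.\tag{3.9}$$

By (A3), one of $x_i,z_i$ has a positive limit, and its relative change is $O(\delta_k)$. The relative change of the other variable is at least $-1-O(\delta_k)$. It equals $-1+O(\delta_k)$ if $\mu\le C\delta_kx_iz_i$.

For rule A, (3.7) gives the last condition at an index with the largest product $x_iz_i$. For rules B and C it gives the condition at an index with $x_i^*=0$. Put $\bar\alpha_k=\min\{\bar\alpha_{xk},\bar\alpha_{zk}\}$ for rule A, and $\bar\alpha_k=\bar\alpha_{xk}$ otherwise. Then $\bar\alpha_k=1+O(\delta_k)$.

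Because $\delta_k\le(3/4)^k\delta_0$, there is a deterministic $k_1\ge1$ such that, for $k\ge k_1$,

$$\beta_k\ge\delta_k^{1/3}/C,\qquad\alpha_{xk}=\gamma_k\bar\alpha_k=1-\psi_k\eta_k+O(\delta_k^{1/3}).\tag{3.10}$$

*(ii) Cancellation is rare.* For $j\ge k_1$ put

$$\Gamma_j=\max\{1,\ \beta_j\|\xi_j\|/\|\xi_{j+1}\|\},$$

with $\Gamma_j=1$ if $\xi_j=0$. By (3.10),

$$\xi_{j+1}=\xi_j+(1-\psi_j\bar\beta_j)v,\qquad v=\bar\alpha_jQ^TH\Delta x_j,$$

and $v$ is determined before $\psi_j$ is drawn. If $\|v\|\le\|\xi_j\|/2$, then $\Gamma_j=1$. Otherwise, for $r\ge1$, the event $\Gamma_j>r$ implies $\|\xi_{j+1}\|<\bar\beta_j\|\xi_j\|/r$. This confines $\psi_j$ to an interval of length at most $4/r$.

Conditionally on the past, $\Gamma_j>r$ thus has probability at most $8/r$, and $\Gamma_j^{1/2}$ has expectation at most $9$. By Markov's inequality, the bound

$$\prod_{j=k_1}^K\Gamma_j\le100^K\tag{3.11}$$

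fails with probability at most $(9/10)^K$. By the Borel-Cantelli lemma, almost surely (3.11) holds for all large $K$. We fix such an outcome. In particular, $\xi_j\ne0$ implies $\xi_{j+1}\ne0$ for $j\ge k_1$.

*(iii) Regular indices.* We use Section 2.1 with the damping sequence $\{\psi_k\eta_k\}$, $\nu=1/5$ and $C_0=1$. Assumptions (XA1)–(XA3) hold. Call an even $k\ge2$ *exceptional* if

$$\min\{\|\xi_k\|,\|\xi_{k+2}\|\}<\delta_{k-1}^{13/12}.$$

If $d=0$, all even $k\ge2$ are exceptional. Fix $\epsilon\in(0,1)$. We claim that, for large $K$, every nonexceptional even $k\in[\epsilon K,K-4]$ is $K$-regular.

Put $\delta=\delta_{k-1}$, and note that $\delta^{1/K}\to0$ uniformly in such $k$. For $j\ge k$ put

$$a_j=N_j/\|\xi_j\|,\qquad b_j=\delta_j/\|\xi_j\| .$$

Since $k-1$ is odd, (3.4) gives $N_k\le C\delta^{4/3}$. Hence $a_k\le C\delta^{1/4}$ and $b_k\le\delta^{-1/12}\le\delta_k^{-1/3}$.

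By (3.5), $\|s_j\|\le C(\|\xi_j\|+\chi_j)$. Divide (3.2) and (3.4) by $\|\xi_{j+1}\|\ge\beta_j\|\xi_j\|/\Gamma_j$ and use (3.10). This yields

$$b_{j+1}\le C\Gamma_j\big(b_j+(1+a_j)\delta_j^{-1/3}\big),\qquad a_{j+1}\le\Gamma_j\big(a_j+Cb_j\delta_j^{2/3}\big).$$

Suppose that $a_k,\dots,a_j\le1$, where $j\le K$. The first recursion, (3.11) and the monotonicity of $\delta_i$ give $b_i\le C^K\delta_i^{-1/3}$ for $k\le i\le j$. The second recursion then gives $a_{j+1}\le C^K\delta^{1/4}$, which is below one for large $K$. The constants are independent of $j$, so both bounds hold up to $K$.

Consequently $\chi_j/\|\xi_j\|=a_j+b_j\delta_j\le C^K\delta^{1/4}$. From (3.5), (3.6) and (3.10) we obtain

$$\zeta_j\le C^K\delta^{1/4}\le\delta^{13/60}\le\|\xi_k\|^{1/5}\qquad(k\le j\le K).$$

Finally, $\|\xi_k\|^{11/10}\le C\delta^{11/10}\le\delta^{13/12}\le\|\xi_{k+2}\|$. This proves the claim.

Let $\mathcal R_K$ be the set of these indices. Theorem 1 with $\bar\Lambda_K=2\Lambda_K$ gives

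$$2\log\tfrac32\cdot|\mathcal R_K|\le\big(d+\tfrac{33}4\big)\log\Lambda_K+o(K).\tag{3.12}$$

*(iv) Exceptional indices.* Let $k$ be exceptional, put $\delta=\delta_{k-1}$, and take $j\in\{k,k+2\}$ with $\|\xi_j\|<\delta^{13/12}$. As above, $N_j\le C\delta^{4/3}$. Applying (3.4) and (3.5) at $j$ and $j+1$ gives $\|s_{j+1}\|\le C\delta^{13/12}$. Since $j+1$ is odd, (3.2) gives $\delta_{j+2}\le C\delta^{13/12}$. Thus, for large $k$,

$$\Lambda_{k+4}\ge1.08\,\Lambda_{k-2}.$$

Consider the three even residue classes modulo $6$ separately. It follows that the number of exceptional $k\le K-4$ is at most

$$\frac{3\log\Lambda_K}{\log1.08}+O(1)\le39\log\Lambda_K+O(1).$$

Combining this with (3.12), we obtain

$$(1-\epsilon)K\log\tfrac32\le\big(d+\tfrac{33}4+78\log\tfrac32\big)\log\Lambda_K+o(K).$$

Since $\frac{33}4+78\log\frac32<39.9$ and $\epsilon$ is arbitrary, the theorem follows. □

## 4. R-order one under rapidly vanishing dampings

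It remains to show that the conclusion of Theorem 3 is due to the damping. The argument below is a perturbed form of the two-dimensional unit step iteration that Powell [13] analyzed for quadratic functions.

**Theorem 4** *Assume (A1)–(A4) and $d=2$, and fix $M>0$ and $\tau\in(0,1]$. For every neighborhood of $(w^*,H)$ there are $\kappa>0$ and a nonempty open subset of pairs $(w_0,G_0)$, with $x_0,z_0>0$, having the following property. If*

$$\mu_k\le M\|r_0(w_k)\|^{1+\tau},\qquad1-\gamma_k\le M\|r_0(w_k)\|^\tau+\kappa4^{-k}\qquad(k\ge0),\tag{4.1}$$

*then, under each of the rules A, B and C and for any $\phi_k\in[0,1]$, we have $w_k\to w^*$ and*

$$\|x_k-x^*\|\ge2^{-k^2}\qquad\text{for all large }k.$$

*In particular, the R-order is exactly one.*

*Proof.* Fix a unit vector $v_0\in R^2$ and a small $\lambda_0>0$. Put $\kappa=\lambda_0^2$ and $\rho_k=\kappa4^{-k}$. For unit vectors $v_k$ to be defined, write $\theta_k=(v_k^T\xi_k)^2/\|\xi_k\|^2$. Consider the pairs with $x_0,z_0>0$ and

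$$\|\bar E_0\|<2\lambda_0,\qquad\|E_0-\lambda_0v_0v_0^T\|<\kappa,\qquad|\theta_0-\tfrac12|<\tfrac1{20},$$

$$N_0<\kappa\|\xi_0\|,\qquad\kappa\delta_0<\|\xi_0\|,\qquad\delta_0^\tau<\kappa^4 .$$

They form an open set, which lies in the given neighborhood when $\lambda_0$ is small. To see that it is nonempty, take $G_0=H+\lambda_0HQv_0v_0^TQ^TH$ and the point $(x^*+Q\xi_0,y^*,z^*)$, with a small $\xi_0$ at angle $\pi/4$ to $v_0$. Then move this point slightly into the region $x,z>0$.

For small $\lambda_0$, Lemma 3 gives $\delta_{k+1}\le4^{-4/\tau}\delta_k$. Hence $\delta_k^\tau\le\rho_k^4$ and $\beta_k\le2\rho_k$. We prove by induction that

$$E_k=\lambda_kv_kv_k^T+O(\rho_k),\qquad3^{-k}\le\lambda_k/\lambda_0\le(2/3)^k,\qquad|\theta_k-\tfrac12|\le\tfrac1{10},\tag{4.2}$$

$$N_k\le\rho_k\|\xi_k\|,\qquad\rho_k\delta_k\le\|\xi_k\|.\tag{4.3}$$

Suppose that these hold up to $k$. Then $\epsilon_k\equiv\lambda_k+\rho_k/\lambda_k\le2\lambda_0(3/4)^k$. Also $\delta_k^{1+\tau}\le\rho_k^3\|\xi_k\|$ and $1-\alpha_{xk}=O(\rho_k)$. By (3.5),

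$$\sigma_k=-\xi_k+O(\lambda_k\|\xi_k\|),\qquad\xi_{k+1}=\lambda_k\big((v_k^T\xi_k)v_k+O(\epsilon_k\|\xi_k\|)\big).\tag{4.4}$$

In particular, $\|\xi_{k+1}\|\ge\lambda_k\|\xi_k\|/2$.

Let $v_{k+1}$ be a unit vector orthogonal to $u_k$. Because $d=2$, the matrix $U(E_k,u_k,\phi_k)$ equals $\lambda_{k+1}v_{k+1}v_{k+1}^T$ for some $\lambda_{k+1}$. So (3.6) gives the first relation of (4.2) at $k+1$, with a constant that does not grow with $k$.

By (4.4), $(v_{k+1}^Tv_k)^2=1-\theta_k+O(\epsilon_k)$. Hence (2.1) and (4.4) give

$$\lambda_{k+1}/\lambda_k=1-\theta_k+O(\epsilon_k),\qquad\theta_{k+1}=1-\theta_k+O(\epsilon_k).$$

Since $\sum_{j\le k}\epsilon_j\le8\lambda_0$, the other relations of (4.2) follow for small $\lambda_0$. From (3.4) and (3.2) we have $N_{k+1}\le C\rho_k^2\|\xi_k\|$ and $\delta_{k+1}\le C\|\xi_k\|$. These imply (4.3) at $k+1$, because $\rho_k/\lambda_k\le\lambda_0$.

We conclude that $\|\xi_k\|\ge(\lambda_0/2)^k3^{-k^2/2}\|\xi_0\|$. The result follows from $\sqrt3<2$. □

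The obstruction also occurs for every $d>2$. Take $n=d$, $m=0$ and $f(x)=\frac12\|x-\mathbf 1\|^2$, and let $V=\{x:x_2=\dots=x_n\}$. If $x_0$, $z_0$ and the range of $G_0-I$ lie in $V$, then by symmetry the same holds at every iteration. The preceding proof applies to such initial data, with $Q$ an orthonormal basis of $V$ and $N_k=0$.

Condition (4.1) covers (1.4) with any fixed constants, whether or not the parameters are randomized. It also shows that a damping which decays geometrically need not raise the order.

We close with the limits of these results. They are asymptotic, and we do not claim that the exponents in Theorems 2 and 3 are sharp. The proof does not cover the PSB update, for which (2.2) fails. We do not know whether the random factors can be removed from Theorem 3.

## Appendix: Proof of Lemma 2

The matrix in (1.3) is close to $\nabla r_0(w^*)$. Hence it is nonsingular and $\Delta w_k=O(\delta_k)$.

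(1) *Step sizes.* We omit the subscript $k$ and mark new values by $+$. By the identity (3.9) and (A3), one of $\Delta x_i/x_i$ and $\Delta z_i/z_i$ is $O(\delta)$, and the other equals $\mu/(x_iz_i)-1+O(\delta)$. Thus $\bar\alpha_x,\bar\alpha_z\ge1-O(\delta)$, which settles rules A and B.

For rule C it suffices to check that the dual step of rule B is admissible. For that step,

$$x_i^+z_i^+\le(1+O(\delta))\max\{x_iz_i,\mu\}<M_U\mu,$$

so the upper bound holds. The lower bound is at most $\mu/(M_Lx_i^+)<\beta z_ix_i/(2x_i^+)$. If $z_i^*>0$, this is at most $z_i/2\le z_i^+$, because $x_i^+\ge\beta x_i$. If $x_i^*>0$, it is at most $\beta z_i\le z_i^+$, because $x_i^+\ge x_i/2$.

(2) *The full step.* Put $\hat w=(\hat x,\hat y,\hat z)=w_k+\Delta w_k-w^*$. Taylor's theorem and (1.3) give

$$\nabla r_0(w^*)\hat w=-\big((G_k-H)\Delta x_k,\ 0,\ 0\big)+O(\delta_k^{1+\tau}).\tag{A.1}$$

Each block of $w_{k+1}-w^*$ is the combination of the corresponding blocks of $w_k-w^*$ and $\hat w$ with weights $1-\alpha$ and $\alpha$, where $\alpha$ is the step size of that block. Together with $s_k=\alpha_{xk}\Delta x_k$, this proves (3.2).

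By the last two blocks of (A.1), the following quantities are $O(\delta_k^{1+\tau})$: the vector $A(x^*)\hat x$, the components $\hat x_i$ with $x_i^*=0$, and the components $\hat z_i$ with $x_i^*>0$. Since $QQ^TH$ is a projection onto $T$, we obtain

$$(I-QQ^TH)\hat x=O(\delta_k^{1+\tau}),\qquad Q^T\hat z=O(\delta_k^{1+\tau}).$$

The first estimate gives (3.4) and the second part of (3.5). Multiplying the first block of (A.1) by $Q^T$ gives

$$\xi_k+Q^TG_k\Delta x_k=O(\delta_k^{1+\tau}).$$

After multiplication by $\alpha_{xk}$, this yields the first part of (3.5).

(3) *The update.* If $s_k=0$, (3.3) is trivial. Otherwise (A1) gives $q_k=Hs_k+O(\delta_k\|s_k\|)$, so the update is well defined. Applying (2.2) with $H^{-1/2}$ in place of $Q$, we get

$$\bar E_{k+1}=U\big(\bar E_k,\ H^{1/2}s_k/\|H^{1/2}s_k\|,\ \phi_k\big)+O(\delta_k).$$

Lemma 1(a) and $\|s_k\|\le C\delta_k$ now give (3.3).

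Finally, let $\chi_k/\|\xi_k\|$ be small. Then $\|\sigma_k\|\asymp\|\xi_k\|$ by (3.5). The pair $(s_k,q_k)$ differs from $(Q\sigma_k,HQ\sigma_k)$ by $O(\delta_k+\chi_k/\|\xi_k\|)\|\sigma_k\|$. Hence (2.2) gives (3.6). □
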